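# A Short Proof of the D-Optimality of Relaxed Leverage Score Sampling for Streaming Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a data stream is too fast to be processed in full, a regression model can be updated on a sampled fraction of it. Xie, Bai and Ma (2023) showed that, for elliptical covariates, the unique D-optimal sampler with given overall and base sampling rates mixes Bernoulli sampling with leverage score thresholding. We prove this theorem, including uniqueness, from the inequality of arithmetic and geometric means and the sign of one product. The argument requires no equivalence theorem, symmetrization of designs or differentiation. It also bounds the efficiency of every competing sampler and applies to some non-elliptical covariates.

**Keywords:** Streaming data, sampling design, leverage score, D-optimality.

## 1. Introduction

Sensor networks often record observations faster than their processors can refit a model. One remedy is to update the fit at a small fraction of the time points, chosen by looking at the incoming covariates. The choice of these time points is a problem of experimental design.

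**Example (Electricity loads).** Xie, Bai and Ma (2023) fit a seasonal vector autoregression to the hourly loads of 19 European countries, updating it at 5% of the time points. Every time point has at least a 2.5% chance of selection, so that the fit can be checked under ordinary conditions. The rest of the budget goes to the covariates of highest leverage.

This rule is called relaxed leverage score sampling (relaxed-LSS), and it extends the leverage score sampling (LSS) of Xie et al. (2019). The main theorem of Xie, Bai and Ma (2023) states that it is the unique D-optimal rule when the covariates are elliptical.

The problem belongs to the theory of bounded design measures. There, optimal designs are characterized by equivalence theorems (Wynn, 1982; Fedorov, 1989; Sahm and Schwabe, 2001), which also underlie the algorithms of Pronzato (2006) and Yang et al. (2026). Two explicit solutions are closest to the present setting, both without a base rate. Pronzato and Wang (2021, Section 4.2) treat Gaussian covariates by combining this characterization with symmetry. Glemser and Schwabe (2023, Theorems 3.5 and 3.6) treat elliptical covariates in a model with an intercept. They symmetrize an arbitrary design over the rotation group, show by convexity that this cannot lower the determinant, apply the equivalence theorem, and pass from spherical to elliptical laws by equivariance.

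Our objective is a proof that needs none of this machinery. Its ingredients are classical. The sign argument is that of Neyman and Pearson (1933). The principle that an information matrix is optimal if it is a multiple of the identity and has maximal trace is found in Kiefer (1975). Rousseeuw and Van Driessen (1999) likewise turn a comparison of Mahalanobis distances into a comparison of determinants, in a minimization problem. Our contribution is to reduce the whole theorem, with its base rate and uniqueness claim, to the single line (S2) below. The original proof of Xie, Bai and Ma appears in a separate supplement that we have not been able to consult. We therefore cannot exclude overlap with it, and our comparisons are with the arguments described above.

Section 2 fixes the assumptions. Section 3 states the theorem and compares the proofs. Section 4 gives two by-products, and Section 5 concludes. All proofs are in the Supplementary Material at the end of this paper, where Section S1 contains the entire proof of the main theorem.

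## 2. Model Assumptions

Vectors are columns, and a prime denotes transposition. We consider the centered stationary linear system

$$
\mathbf y_t=B'\mathbf x_t+\mathbf e_t,
$$

with response $\mathbf y_t\in\mathbb R^K$, covariate $\mathbf x_t\in\mathbb R^p$ and non-singular noise covariance matrix $\Omega$. The design problem involves only the marginal law of $\mathbf x_t$, so we drop the time index.

The covariate $\mathbf x$ has mean zero and a finite, positive definite covariance matrix $\Sigma$. As in Xie, Bai and Ma (2023), it is elliptical, so we may represent it as

$$
\mathbf x=\xi\,\Sigma^{1/2}\mathbf S. \tag{1}
$$

Here $\mathbf S$ is uniform on the unit sphere of $\mathbb R^p$, and $\xi\ge0$ is independent of $\mathbf S$ and has an absolutely continuous law. The *leverage score* is

$$
\ell=\mathbf x'\Sigma^{-1}\mathbf x .
$$

It has mean $E[\ell]=\operatorname{tr}(\Sigma^{-1}\Sigma)=p$. Under (1) we have $\ell=\xi^2$, so the law of $\ell$ has no atoms.

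## 3. Optimal Online Sampling

### 3.1. Admissible Samplers

Fix a sampling rate $q\in(0,1]$ and a base rate $q_0\in[0,q]$.

**Definition 3.1.** A measurable function $s:\mathbb R^p\to[q_0,1]$ is *admissible* if $E[s(\mathbf x)]=q$. The associated sampler keeps the observation at time $t$ with probability $s(\mathbf x_t)$.

A sampler is assessed through the matrices

$$
\Gamma(s)=E[s(\mathbf x)\,\mathbf x\mathbf x'],\qquad P(s)=\Omega^{-1}\otimes\big(q^{-1}\Gamma(s)\big).
$$

Xie, Bai and Ma (2023) identify $P(s)$ as the asymptotic precision matrix of least squares on the retained observations. This motivates the criterion but is not used below. An admissible $s$ is *D-optimal* if it maximizes $\det P(s)$ among admissible functions. Since

$$
\det P(s)=(\det\Omega)^{-p}\,q^{-pK}\,(\det\Gamma(s))^K,
$$

this is the same as maximizing $\det\Gamma(s)$.

### 3.2. D-Optimality of LSS and Relaxed-LSS

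Choose any $r\in[0,\infty]$ such that

$$
(1-q_0)\,pr(\ell>r)=q-q_0. \tag{2}
$$

Such an $r$ exists because $pr(\ell>r)$ runs continuously from $1$ to $0$ on $[0,\infty]$. The endpoints are allowed in order to cover $q=1$ and $q=q_0$. By (2), the function

$$
s_*(\mathbf x)=q_0+(1-q_0)\,1_{\{\mathbf x'\Sigma^{-1}\mathbf x>r\}} \tag{3}
$$

is admissible.

**Theorem 3.2 (D-optimality; Xie, Bai and Ma, 2023).** *Under the assumptions of Section 2, every admissible $s$ satisfies*

$$
\det\Gamma(s)\le\det\Gamma(s_*),
$$

*with equality if and only if $s(\mathbf x)=s_*(\mathbf x)$ almost surely.*

This is Theorem 3.4 in the arXiv version of their paper. The case $q_0=0$, in which (3) is LSS, is their Theorem 3.3.

The theorem holds for the following reason. The quantity $(\det\Gamma(s)/\det\Sigma)^{1/p}$ is at most $E[s(\mathbf x)\ell]/p$, which measures the leverage that the sampler collects. Relaxed-LSS collects strictly more leverage than any essentially different sampler. It also attains the bound, because $\Gamma(s_*)$ is a multiple of $\Sigma$.

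### 3.3. Comparison with Earlier Arguments

The table shows what replaces each step of the route through bounded design measures.

| Task | Bounded design route | Section S1 |
|---|---|---|
| Samplers that depend on direction | Averaging over rotations, and concavity of $\log\det$ | No separate step |
| Optimality of the threshold | Directional derivatives and an equivalence theorem | Arithmetic–geometric mean inequality and a sign |
| Uniqueness | Strict concavity and the necessity half of the equivalence theorem | The same sign |

One can shorten the earlier route by guessing $s_*$ and checking the condition of the equivalence theorem directly. That check still requires computing $\Gamma(s_*)$, which is the first half of our proof, and it leaves the optimization to the cited theorem. Here the cited theorem is replaced by (S2). We need neither the prior existence of a maximizer nor the equality case of the arithmetic–geometric mean inequality, and the base rate adds no step.

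The intercept in the model of Glemser and Schwabe does not account for the difference in length. Section S2 recovers their result from Theorem 3.2 in a few lines.

## 4. Efficiency and Non-Elliptical Covariates

In this section $q_0<q<1$, so that $0<r<\infty$. Write

$$
\operatorname{eff}(s)=\left(\frac{\det\Gamma(s)}{\det\Gamma(s_*)}\right)^{1/p}
$$

for the D-efficiency of $s$. Inside expectations we abbreviate $s(\mathbf x)$ to $s$.

**Corollary 4.1.** *Under the assumptions of Section 2, every admissible $s$ satisfies*

$$
1-\operatorname{eff}(s)\ \ge\ \frac{E\big[\,|s-s_*|\,|\ell-r|\,\big]}{E[s_*\ell]}. \tag{4}
$$

*If $\ell$ has a density bounded by $M$, the numerator is at least $(E|s-s_*|)^2/\{4M(1-q_0)\}$.*

Thus a nearly optimal sampler must be close to relaxed-LSS in mean absolute difference.

Apart from the absence of atoms, the proof uses ellipticity only to obtain

$$
\Gamma(s_*)=c\,\Sigma\quad\text{for some scalar } c. \tag{5}
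$$

For covariates of full support, this condition cannot be weakened.

**Theorem 4.2.** *In Section 2, replace (1) by the assumption that the law of $\ell$ has no atoms.*

*(a) If (5) holds, then so do the conclusions of Theorem 3.2 and Corollary 4.1.*

*(b) If $\mathbf x$ falls in every open ball with positive probability and $s_*$ is D-optimal, then (5) holds.*

**Example (Independent components).** Let $\mathbf x=A\mathbf z$, where $A$ is invertible and the coordinates of $\mathbf z$ are i.i.d. with a symmetric density and unit variance. Then $\Sigma=AA'$ and $\ell=\|\mathbf z\|^2$. Changing the sign of one coordinate shows that $E[s_*\mathbf z\mathbf z']$ is diagonal, and exchanging two coordinates shows that its diagonal entries agree. Hence (5) holds. For instance, relaxed-LSS is uniquely D-optimal for Laplace components, although $\mathbf x$ is then not elliptical when $p\ge2$.

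## 5. Conclusion

The D-optimality of relaxed-LSS follows from two facts: the rule maximizes the expected leverage collected, and its information matrix is proportional to the covariance matrix. One inequality then gives optimality, uniqueness and an efficiency bound. When proportionality fails for covariates of full support, Theorem 4.2 shows that the rule can be improved, and the general theory of bounded designs remains the appropriate tool.

## Supplementary Material

### S1. Proof of Theorem 3.2

If $r=\infty$, then $q=q_0$ by (2), and every admissible $s$ equals $q_0=s_*$ almost surely. So let $r<\infty$.

By (1), $\mathbf x\mathbf x'=\ell W$, where $W=\Sigma^{1/2}\mathbf S\mathbf S'\Sigma^{1/2}$ is independent of $\ell$. Taking expectations gives $\Sigma=p\,E[W]$. Since $s_*$ is a function of $\ell$,

$$
\Gamma(s_*)=E[s_*\ell]\,E[W]=c\,\Sigma,\qquad c=E[s_*\ell]/p. \tag{S1}
$$

Let $s$ be admissible. Apply the arithmetic–geometric mean inequality to the eigenvalues of the non-negative definite matrix $\Sigma^{-1/2}\Gamma(s)\Sigma^{-1/2}$, whose trace is $E[s\ell]$. Using $E[s_*-s]=0$, we obtain

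$$
\left(\frac{\det\Gamma(s)}{\det\Sigma}\right)^{1/p}\ \le\ \frac{E[s\ell]}{p}\ =\ c-\frac1p\,E\big[(s_*-s)(\ell-r)\big]. \tag{S2}
$$

The product $(s_*-s)(\ell-r)$ is non-negative, because $s_*=1\ge s$ where $\ell>r$, and $s_*=q_0\le s$ elsewhere. As $pr(\ell=r)=0$, its expectation is positive unless $s=s_*$ almost surely. So either $s=s_*$ almost surely, in which case $\Gamma(s)=\Gamma(s_*)$, or

$$
\det\Gamma(s)<c^p\det\Sigma=\det\Gamma(s_*). \qquad\blacksquare
$$

### S2. The Model with an Intercept

Put $\mathbf m=E[s\,\mathbf x]$. With an intercept, the criterion becomes

$$
\det\begin{pmatrix}q&\mathbf m'\\ \mathbf m&\Gamma(s)\end{pmatrix}
=q\det\big(\Gamma(s)-q^{-1}\mathbf m\mathbf m'\big)\le q\det\Gamma(s).
$$

The inequality holds because the Schur complement lies between $0$ and $\Gamma(s)$ in the Loewner order. For $s=s_*$ it is an equality, since $\mathbf m=\mathbf 0$ by the symmetry $\mathbf x\mapsto-\mathbf x$. By Theorem 3.2, $s_*$ is again the almost surely unique maximizer. $\blacksquare$

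### S3. Proof of Corollary 4.1

We have $c>0$, because $\ell>0$ almost surely and $E[s_*]=q>0$. The product in (S2) is non-negative, so it equals $|s-s_*|\,|\ell-r|$. Dividing (S2) by $c$ and using (S1) gives (4).

Let $\delta=E|s-s_*|$. Since $|s-s_*|\le1-q_0$ and $pr(|\ell-r|\le u)\le2Mu$,

$$
\begin{aligned}
E\big[\,|s-s_*|\,|\ell-r|\,\big]
&=\int_0^\infty E\big[\,|s-s_*|\,1_{\{|\ell-r|>u\}}\big]\,du\\
&\ge\int_0^\infty\max\{\delta-2M(1-q_0)u,\,0\}\,du
=\frac{\delta^2}{4M(1-q_0)}. \qquad\blacksquare
\end{aligned}
$$

### S4. Proof of Theorem 4.2

(a) Multiplying (5) by $\Sigma^{-1}$ and taking traces gives $c=E[s_*\ell]/p$. This is the conclusion of (S1). The rest of Section S1 and all of Section S3 apply unchanged.

(b) We use the standard exchange argument for bounded designs (cf. Fedorov, 1989). The constant function $q$ is admissible, so $\det\Gamma(s_*)\ge\det(q\Sigma)>0$. Define $g(\mathbf v)=\mathbf v'\Gamma(s_*)^{-1}\mathbf v$, and let $H$ be the ellipsoid $\{\mathbf v:\mathbf v'\Sigma^{-1}\mathbf v=r\}$.

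Suppose that $g(\mathbf a)<g(\mathbf b)$ for some $\mathbf a,\mathbf b\in H$. By continuity there are open balls $U$ outside $H$ near $\mathbf a$, and $V$ inside $H$ near $\mathbf b$, such that $\sup_Ug<\inf_Vg$. Set

$$
h=\frac{1_V}{pr(\mathbf x\in V)}-\frac{1_U}{pr(\mathbf x\in U)}.
$$

We have $E[h]=0$, $s_*=1$ on $U$, and $s_*=q_0<1$ on $V$. Hence $s_*+\varepsilon h$ is admissible for all small $\varepsilon>0$. But

$$
\frac{d}{d\varepsilon}\log\det\Gamma(s_*+\varepsilon h)\Big|_{\varepsilon=0}
=\operatorname{tr}\big(\Gamma(s_*)^{-1}E[h\,\mathbf x\mathbf x']\big)
=E[hg]\ge\inf_Vg-\sup_Ug>0,
$$

which contradicts optimality. So $g$ equals a constant $\kappa>0$ on $H$. By homogeneity, $g(\mathbf v)=(\kappa/r)\,\mathbf v'\Sigma^{-1}\mathbf v$ for all $\mathbf v$, that is, $\Gamma(s_*)=(r/\kappa)\Sigma$. $\blacksquare$
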